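# THE COST OF OPTIMALLY SPARSE MULTIDIMENSIONAL REPRESENTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a dictionary must be to give optimally sparse representations of images with edges. Consider functions on $[0,1]^d$ which are $C^\alpha$, $\alpha\ge1$, apart from a jump across a $C^\alpha$ graph. We ask for $N$-term approximations with the optimal squared error $N^{-\alpha/(d-1)}$, whose coefficients decay at the corresponding rate. Up to a power of $\log N$, the smallest dictionary that provides them has $N^{\kappa(\alpha)}$ elements, where

$$\kappa(\alpha)=1+\frac1{d-1}\sum_{\beta\in\mathbb N_0^{d-1}}(\alpha-|\beta|)_+ .$$

The atoms are arbitrary and may be selected adaptively. This size is comparable to the number of pixels exactly when $\alpha\le2$. For infinite expansions with the same decay conditions and polynomial search depth, we show that in dimensions 2 and 3 the depth exponent needed for a given rate does not decrease when the edges are smoother. In this model, and in every dimension, the shearlet exponent is the last one attainable without polynomial redundancy.

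We also prove that a numerically stable linear algorithm for a frame transform on $n$ pixels needs at least of the order of $n\log G$ operations if, at pixel accuracy, it represents edges with $G$ times fewer coefficients than wavelets.

**Key words.** curvelets, dictionaries, fast transforms, polynomial depth search, shearlets, sparse representation

**AMS subject classifications.** 41A46, 42C15, 42C40, 68Q17

## 1. Introduction.

A good representation of data should need few terms, and it should be cheap to compute. For images with edges, the first requirement has been studied in depth. If a planar image is $C^2$ away from a $C^2$ curve, its $N$ largest wavelet coefficients give a squared error of order $N^{-1}$. The curvelets of Candès and Donoho [3] and the shearlets analyzed by Guo and Labate [14] give $N^{-2}(\log N)^3$.

For $C^\alpha$ edges in dimension $d$, the benchmark is $N^{-\alpha/(d-1)}$. No dictionary improves on this exponent if the $N$th term must be found among polynomially many atoms [6, 17]. In the plane, and for $\alpha\le2$, the benchmark is essentially attained by frames of bounded redundancy [13].

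For $\alpha>2$ the situation is different, as already noted in [14, Sec. 2.4]. Schäfer [22] proved that no change in the scaling law of curvelets breaks the barrier $N^{-2}$. Surflets [4], which extend wedgelets [5], and bandelets [18] do reach the benchmark, but they select their atoms from far larger collections. The argument behind the benchmark cannot decide whether this growth is necessary, since it works equally for every polynomial bound on the search.

A similar question arises at the other end of the scale. The wavelet transform of $n$ pixels takes $O(n)$ operations, while the usual curvelet and shearlet transforms take $O(n\log n)$ [2, 8]. One would like to know whether the logarithm is an artifact of these implementations.

The purpose of this paper is to answer both questions, under stability assumptions stated below. In the plane the answer is as follows. At squared error $\epsilon$ the natural number of pixels is $n=\epsilon^{-2}$, and the rate $N^{-s}$ means $N=\epsilon^{-1/s}$ terms.

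(i) Wavelets have $s=1$. A stable frame transform computed in linear time improves their number of terms by at most a constant factor, and every $s>1$ requires at least of the order of $n\log n$ operations.

(ii) For $1\le s\le2$, about $n$ atoms are necessary and sufficient.

(iii) For $s>2$, the number of atoms needed for stable expansions is, up to factors $n^{o(1)}$,

$$n\prod_{2\le i<s}\epsilon^{-(1-i/s)}, \tag{1.1}$$

and this remains true for polynomial edges.

For example, the rates $N^{-2}$, $N^{-3}$ and $N^{-4}$ require $N^4$, $N^7$ and $N^{11}$ atoms. To our knowledge, sharp lower bounds of this kind were not previously available for general dictionaries when $s>2$.

The upper bound is a telescoped version of the surflet construction [4], and the new content lies in the lower bounds. These combine several known tools: Maurey's sampling argument [21], the incompressibility of cubes [16], a Radon-like inequality of the type studied by Gressman [11, 12], and a Fourier extension estimate for quadratic phases [20]. The bound on the number of operations follows the entropy method of Ailon [1], which was developed for the Fourier transform after Morgenstern [19]. We use the quasi-linear map of Kalton and Peck [15] to free that method from restrictions on auxiliary storage.

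### 1.1. Notation.

Let $d\ge2$ and $D=d-1$. We write points as $x=(t,y)\in\mathbb R^D\times\mathbb R$. Images and atoms are real functions on $[0,1]^d$, extended by zero. We set $e(u)=e^{2\pi iu}$.

The space $\mathcal P_k$ of polynomials in $t$ of degree at most $k$ has dimension $K=\binom{D+k}{k}$, and carries Lebesgue measure on the coefficients. We will use the identity

$$\sum_{|\beta|\le k}\beta_1=\frac1D\sum_{|\beta|\le k}|\beta|=\frac{Kk}{d},\qquad \beta\in\mathbb N_0^D. \tag{1.2}$$

For $s\ge1$, define

$$\kappa_k(s)=1+\frac1D\sum_{|\beta|\le k}(s-|\beta|)=1+K\Big(\frac sD-\frac kd\Big),\qquad \kappa(s)=\max_k\kappa_k(s). \tag{1.3}$$

The maximum is attained when $k\le s\le k+1$. Observe that $\kappa_1(s)=ds/D$ and $\kappa_2(s)=ds/D+d(s-2)/2$.

If $k<\alpha\le k+1$, the $C^\alpha$ norm is the maximum of the sup norms of the derivatives of order at most $k$ and the $(\alpha-k)$-Hölder seminorms of those of order $k$.

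### 1.2. Dictionaries and algorithms.

For $\alpha\ge1$ and $A\ge1$, let $\mathcal E^\alpha(A)$ be the class of functions

$$f=f_0+f_1\,\chi_{\{y<h(t)\}},\qquad \|f_0\|_{C^\alpha},\ \|f_1\|_{C^\alpha},\ \|h\|_{C^\alpha}\le A. \tag{1.4}$$

More generally, we say that $f$ **has an edge along** $h$ if it has this form with $f_0,f_1,h$ merely continuous, and $f_1(t,h(t))\neq0$ for some $t$ with $0<h(t)<1$.

A **dictionary** is any sequence $(\phi_\mu)_{\mu\ge1}$ in the unit ball of $L^2([0,1]^d)$. A **stable expansion of order $s$ and depth $\kappa$** is a series $f=\sum_ic_i\phi_{\mu_i}$, with distinct indices $\mu_i$, such that for some $C$ and all $N\ge1$,

$$\mu_N\le CN^\kappa,\qquad \Big\|f-\sum_{i\le N}c_i\phi_{\mu_i}\Big\|_2^2\le CN^{-s/D},\qquad \sum_{i>N}c_i^2\le CN^{-s/D}. \tag{1.5}$$

The first condition is the polynomial depth search of [6]. The other two correspond to the error bound and the coefficient bound in [14, Theorems 1.2 and 1.1]. They are equivalent when the selected atoms form a Riesz sequence. The indices and coefficients may depend on $f$ in any way.

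At squared error $\epsilon=N^{-s/D}$, the number of pixels is $\epsilon^{-d}=N^{ds/D}$. Thus depth $\kappa>ds/D$ means polynomial redundancy.

Next, a **linear algorithm** for a matrix $\Psi\in\mathbb R^{M\times n}$ starts from the $n$ inputs and performs steps $z_g=p\,z_{g'}+p'z_{g''}$. Here $z_{g'},z_{g''}$ are inputs or earlier results, and $p,p'$ are arbitrary real constants. The $M$ outputs are among the values obtained, and storage is unlimited.

Let $u_g\in\mathbb R^n$ be the linear form computed at $g$. Let $v_g\in\mathbb R^M$ be the change in the output caused by adding $1$ to $z_g$. The **sensitivity** of the step is

$$\sigma_g=\big(|p|\,|u_{g'}|+|p'|\,|u_{g''}|\big)\,|v_g|, \tag{1.6}$$

with Euclidean norms. For white noise input, it bounds the root mean square effect on the output of relative rounding errors in the two summands, per unit of rounding error.

We call the algorithm **$R$-stable** if the average of the $\sigma_g$ is at most $R$. Networks of plane rotations, such as the normalized FFT, and orthonormal filter bank cascades are $2$-stable.

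### 1.3. Main results.

In the first theorem, the dictionary is finite and may depend on $N$.

**Theorem 1.1.** *Let $\alpha\ge1$ and $r=\alpha/D$. There are $c,\gamma>0$, depending only on $d$ and $\alpha$, with the following property. Let $N\ge3$, $L\ge1$, and let $\Phi$ be a set of $M$ functions of $L^2$ norm at most $1$. Suppose that for each $f\in\mathcal E^\alpha(1)$ there are $\phi_1,\dots,\phi_N\in\Phi$ and real numbers $c_i$ with*

$$\Big\|f-\sum_{i\le N}c_i\phi_i\Big\|_2^2\le LN^{-r},\qquad \sum_{N'<i\le N}c_i^2\le L\,(N')^{-r}\quad(1\le N'<N). \tag{1.7}$$

*Then*

$$M\ge c\,N^{\kappa(\alpha)}\,(L\log N)^{-\gamma}.$$

The exponent is attained, with no logarithm.

**Theorem 1.2.** *For $\alpha\ge1$ and $A\ge1$, there is a dictionary in which every $f\in\mathcal E^\alpha(A)$ has a stable expansion of order $\alpha$ and depth $\kappa(\alpha)$, with a constant independent of $f$.*

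One might hope to use a smaller dictionary when the edges are smoother than the rate requires. The next result rules this out for almost every individual edge.

**Theorem 1.3.** *Let $k\ge1$ be an integer with $k\le2$ or $k\ge d$. Let $s\ge1$ and $1\le\kappa<\kappa_k(s)$. Fix any dictionary and any continuous function $h$. Then, for almost every $P\in\mathcal P_k$, no function with an edge along $h+P$ has a stable expansion of order $s$ and depth $\kappa$.*

For $1\le s\le\alpha$, let $\kappa^*(\alpha,s)$ be the infimum of those $\kappa$ for which some dictionary gives every $f\in\mathcal E^\alpha(1)$ a stable expansion of order $s$ and depth $\kappa$, with a uniform constant.

**Corollary 1.4.** *We have $\kappa^*(\alpha,s)=\kappa(s)$ whenever $s=\alpha$, or $s\le3$, or $s\ge d$. In dimensions $2$ and $3$ this covers all $1\le s\le\alpha$. In every dimension, $\kappa^*(\alpha,s)=ds/D$ if and only if $s\le2$.*

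*Proof.* The upper bound follows from Theorem 1.2, since $\mathcal E^\alpha(1)\subset\mathcal E^s(A)$ for some $A$. For $s=\alpha$, apply Theorem 1.1 to the first $CN^\kappa$ atoms. In the other two cases, apply Theorem 1.3 with $h=1/2$, with $P$ small, and with an admissible $k$ such that $k\le s\le k+1$. Finally, for $s>2$ the choice $k=2$ gives $\kappa^*(\alpha,s)\ge\kappa_2(s)>ds/D$. □

The last theorem concerns digital images on the grid $\{1,\dots,m\}^d$, with $n=m^d$ pixels. A **digital half-space** is the restriction to the grid of $\chi_{\{y<a\cdot t+y_0\}}$, with $|a|\le1$ and $0\le y_0\le m$.

A squared error of order $m^D$ corresponds to moving the edge by a bounded number of pixels. Wavelets reach this accuracy with $O(m^D)$ coefficients. The shearlet rate corresponds to about $m^{D/2}$ coefficients.

**Theorem 1.5.** *Let $A,\Gamma,N\ge1$, and let $\Psi\in\mathbb R^{M\times n}$ satisfy $|x|\le|\Psi x|\le\Gamma|x|$ for all $x$. Suppose that, for every digital half-space $x$, the entries of $\Psi x$ other than the $N$ largest in modulus have sum of squares at most $Am^D$. Then every linear algorithm for $\Psi$ satisfies*

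$$\sum_g\sigma_g\ \ge\ c\,n\log\big(c\,m^D/N\big),$$

*where $c=c(d,A,\Gamma)>0$. In particular, an $R$-stable algorithm has at least $cR^{-1}n\log(c\,m^D/N)$ steps.*

### 1.4. Analysis of the atoms near an edge.

The proof of Theorem 1.1 is a double count. Each edge needs many atoms that carry substantial energy in a thin layer along it, and each atom can do so for only a small set of edges.

Fix $\alpha$, and let $k<\alpha\le k+1$ and $r=\alpha/D$. Divide $[0,1]^D$ into $b=\rho^{-D}$ cubes $Q$ of side $\rho$, where $1/\rho$ is an integer. Fix a nonzero $\varphi\in C_0^\infty((0,1)^D)$ with $0\le\varphi\le1$, and let $\varphi_Q$ be its rescaled copy on $Q$.

For a small constant $\eta>0$, put $\delta=\eta\rho^\alpha$. Let $\Omega\subset\mathcal P_k$ consist of the polynomials whose coefficients are within $\eta$ of those of the constant $1/2$. For $P\in\Omega$ and $\varepsilon\in\{0,1\}^b$, set

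$$f_{P,\varepsilon}=\chi_{\{y<P(t)+\delta\sum_Q\varepsilon_Q\varphi_Q(t)\}}.$$

If $\eta=\eta(d,\alpha)$ is small enough, these functions belong to $\mathcal E^\alpha(1)$ and their edges lie in $0<y<1$.

The sets $R_{P,Q}=\{P(t)\le y<P(t)+\delta\varphi_Q(t)\}$ are disjoint as $Q$ varies. They have common measure $v^2=\delta\rho^D\int\varphi$, so $bv^2=\eta_1b^{-r}$ with $\eta_1=\eta\int\varphi\le1$. Define

$$\Pi_Pg=\big(v^{-1}\langle g,\chi_{R_{P,Q}}\rangle\big)_Q\in\mathbb R^b.$$

Then $|\Pi_Pg|\le\|g\|_2$ and $\Pi_Pf_{P,\varepsilon}=v\varepsilon$. The following two propositions are proved in Section 2.

**Proposition 1.6.** *Let $\Phi\subset L^2$ have $M$ elements, and let $N_0\ge1$ be an integer with $N_0\log(25M)\le b/1000$. Fix $P\in\Omega$ and $S>0$. Suppose that each $f_{P,\varepsilon}$ is within $v\sqrt b/10$ of a finite sum $\sum_ic_i\phi_i$, with $\phi_i\in\Phi$ and $\sum_{i>N_0}|c_i|\le S$. Then more than $N_0$ elements $\phi\in\Phi$ satisfy*

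$$|\Pi_P\phi|^2>\theta:=\frac{N_0\,b\,v^2}{100\,S^2}.$$

**Proposition 1.7.** *If $\|\phi\|_2\le1$ and $\theta>0$, then*

$$\big|\{P\in\Omega:\ |\Pi_P\phi|^2>\theta\}\big|\le C\,\theta^{-K(1+2k/d)}\,b^{1-\kappa(\alpha)},$$

*where $C$ depends only on $d$ and $\alpha$.*

*Proof of Theorem 1.1.* Put $\Lambda=L\log N$, and write $X\lessapprox Y$ for $X\le C\Lambda^CY$ with $C=C(d,\alpha)$. We may assume that $M\le N^{\kappa(\alpha)}$, and that $N\ge C_1\Lambda^{C_1}$ for a large constant $C_1$. Otherwise the conclusion is trivial for suitable $c$ and $\gamma$.

Choose the largest admissible $b$ with $LN^{-r}\le bv^2/100$, and let $N_0=\lfloor b/(1000\log(25M))\rfloor$. Then

$$1\le N_0<b\le N\lessapprox N_0.$$

By (1.7) and the Cauchy–Schwarz inequality, Proposition 1.6 applies to every $P\in\Omega$ with $S^2=LN\,N_0^{-r}$. The corresponding threshold is

$$\theta=\frac{\eta_1N_0^{1+r}b^{-r}}{100\,LN},$$

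so that $1\lessapprox\theta$. Integrating over $P$ and using Proposition 1.7, we obtain

$$N_0\,|\Omega|\le\sum_{\phi\in\Phi}\big|\{P\in\Omega:|\Pi_P\phi|^2>\theta\}\big|\lessapprox M\,b^{1-\kappa(\alpha)}.$$

Hence $N^{\kappa(\alpha)}\lessapprox M$. □

## 2. Proofs.

We prove the two propositions first, and then Theorems 1.3 and 1.5. The dictionary of Theorem 1.2 is constructed in Appendix A.

### 2.1. Proof of Proposition 1.6.

Call $\phi$ *heavy* if $|\Pi_P\phi|^2>\theta$, and suppose that at most $N_0$ elements are heavy. Fix $\varepsilon$ and its approximating sum. Let $I$ be the set of those $i>N_0$ for which $\phi_i$ is not heavy, and put

$$w=\sum_{i\in I}c_i\Pi_P\phi_i,\qquad S'=\sum_{i\in I}|c_i|\le S.$$

If $S'>0$, let $Z$ be the random vector equal to $S'\operatorname{sgn}(c_i)\,\Pi_P\phi_i$ with probability $|c_i|/S'$. Its mean is $w$, and $|Z|^2\le S^2\theta$. The average of $N_0$ independent copies of $Z$ therefore has mean square distance at most $S^2\theta/N_0=bv^2/100$ from $w$. Thus $w$ is within $v\sqrt b/10$ of the span of $N_0$ vectors of $\Pi_P\Phi$. This also holds when $S'=0$.

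The terms outside $I$ involve at most $2N_0$ distinct atoms. Consequently every $\varepsilon\in\{0,1\}^b$ is within $\sqrt b/5$ of one of at most $M^{3N_0}$ subspaces, each of dimension at most $3N_0$.

In each subspace, the ball of radius $\sqrt b$ has a $\sqrt b/12$-net with at most $25^{3N_0}$ points. So the cube is covered by $(25M)^{3N_0}$ balls of radius $\sqrt b/3$.

Two vertices in the same ball differ in at most $4b/9$ coordinates. By Hoeffding's inequality, each ball contains at most $2^be^{-b/162}$ vertices. It follows that $3N_0\log(25M)\ge b/162$, contrary to the hypothesis. □

### 2.2. Proof of Proposition 1.7.

For a nonnegative Borel function $G$ on $[0,1]^D\times\mathbb R$, let

$$TG(P)=\int_{[0,1]^D}G(t,P(t))\,dt,\qquad P\in\mathcal P_k.$$

The following inequality belongs to the theory developed in [11, 12]. We include a direct proof.

**Lemma 2.1.** *Let $k\ge0$ and $q=K(1+k/d)$. If $0\le G\le1$, then*

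$$\int_{\mathcal P_k}(TG)^q\,dP\le C\,\|G\|_1^K.$$

*Proof.* The case $k=0$ is Fubini's theorem, so let $k\ge1$. Put $V(t_1,\dots,t_K)=\det(t_j^\beta)_{j,\beta}$ and $B=Kk/d$.

(i) We claim that every nonempty compact set $S\subset\mathbb R^D$ satisfies

$$W:=\max_{S^K}|V|\ge c\,|S|^B. \tag{2.1}$$

This is trivial in degree zero, and we may assume $|S|>0$. If $D=1$, choose $k+1$ points of $S$ at mutual distance at least $|S|/(4k)$.

For $D>1$ we use induction on $D$. Write $t=(\tau,z)\in\mathbb R\times\mathbb R^{D-1}$, and let $\lambda(\tau)$ be the measure of the slice of $S$ over $\tau$. Let $a_i$ be the dimension of the space of polynomials in $z$ of degree at most $k-i$. Choose $\tau_0,\dots,\tau_k$, and take $a_i$ points in the slice over $\tau_i$.

The basis $z^\beta\prod_{l<i}(\tau-\tau_l)$, $|\beta|\le k-i$, is unitriangular with respect to the monomials, and in this basis the evaluation matrix is block triangular. Applying the induction hypothesis in each slice gives

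$$W\ge c\prod_{l<i}|\tau_i-\tau_l|^{a_i}\ \prod_{i}\lambda(\tau_i)^{B_i},\qquad B_i=\frac{a_i(k-i)}D.$$

By (1.2), $\sum_i i\,a_i=\sum_iB_i=B$.

Let $\lambda^*=\sup\lambda$, and fix $\tau_0$ with $\lambda(\tau_0)\ge\lambda^*/2$. For $0<u<\lambda^*$, let $\ell(u)=|\{\lambda>u\}|$. If $\ell(u)>0$, choose $\tau_1,\dots,\tau_k\in\{\lambda>u\}$ so that all $k+1$ points are at mutual distance at least $\ell(u)/(4k)$. Then $W\ge c\,\ell(u)^B(\lambda^*)^{B_0}u^{B-B_0}$, that is,

$$\ell(u)\le C\,W^{1/B}\,u^{-1}(u/\lambda^*)^{B_0/B}.$$

Since $B_0>0$, integration over $0<u<\lambda^*$ gives (2.1).

(ii) Let $\nu$ be normalized Lebesgue measure on $S$, and let $p_1,\dots,p_K$ be an Auerbach basis of $\mathcal P_k$ in the norm of $L^1(\nu)$. The compact set $S'=\{t\in S:\sum_j|p_j(t)|\le2K\}$ has measure at least $|S|/2$. On $S'$, every $p\in\mathcal P_k$ satisfies $|p|\le2K\int|p|\,d\nu$.

Apply this to each variable of $V$, and use (2.1) for $S'$. We obtain

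$$\int|V|\prod_{j=1}^Kw(t_j)\,dt_1\cdots dt_K\ge c\Big(\int w\Big)^{K+B} \tag{2.2}$$

for $w=\chi_S$. Every measurable $w:[0,1]^D\to[0,1]$ is a weak-$*$ limit of such indicator functions, and $|V|$ is continuous. Hence (2.2) holds for all these $w$.

(iii) Use (2.2) with $w(t)=G(t,P(t))$, and integrate in $P$. For fixed $t_1,\dots,t_K$, the linear map $P\mapsto(P(t_j))_j$ has determinant $V$. By this change of variables, the integral of the left-hand side is at most $\|G\|_1^K$. Since $K+B=q$, the lemma follows. □

*Proof of Proposition 1.7.* Let $F(t,y)=\delta^{-1}\int_y^{y+\delta}|\phi(t,z)|\,dz$. By the Cauchy–Schwarz inequality,

$$\|F\|_2\le1,\qquad \int F(t,P(t))^2\,dt\le\delta^{-1}.$$

Moreover,

$$|(\Pi_P\phi)_Q|\le\frac\delta v\int_QF(t,P(t))\,dt.$$

Put $H=2/(v\sqrt\theta)$ and $G=\min(F/H,1)^2$. Then $F\le H\sqrt G+F^2/H$, and

$$\|G\|_1\le H^{-2}\le\theta\,\delta\rho^D.$$

We estimate the contribution of $H\sqrt G$ by the Cauchy–Schwarz inequality on each $Q$. For the contribution of $F^2/H$, we bound the $\ell^2$ norm over $Q$ by the $\ell^1$ norm. This gives

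$$|\Pi_P\phi|\le\frac{\delta H}{v}\big(\rho^D\,TG(P)\big)^{1/2}+\frac1{vH}.$$

The last term equals $\sqrt\theta/2$. Hence $|\Pi_P\phi|^2>\theta$ implies

$$TG(P)\ge\frac{\theta^2v^4}{16\,\delta^2\rho^D}=c\,\theta^2\rho^D.$$

By Lemma 2.1 and Chebyshev's inequality, the set of such $P$ has measure at most

$$C\,(\theta\delta\rho^D)^K(\theta^2\rho^D)^{-K(1+k/d)}\le C\,\theta^{-K(1+2k/d)}\,b^{-K(r-k/d)}.$$

By (1.3), $K(r-k/d)=\kappa(\alpha)-1$. □

### 2.3. Proof of Theorem 1.3.

Put $r=s/D$. Group the terms of an expansion into the blocks $I_j=\{i:2^j\le i<2^{j+1}\}$. By (1.5), there is an integer $C_0$ such that

$$\mu_i\le C_02^{j\kappa}\quad(i\in I_j),\qquad\sum_{i\in I_j}c_i^2\le C_0\,2^{-jr}. \tag{2.3}$$

It suffices to find an exceptional null set for each fixed $C_0$, within each bounded set $\Omega\subset\mathcal P_k$. We write $H=h+P$ for the edge.

**The case $k\ge d$.** We show that, for almost every $P$, every admissible series has equal traces on the two sides of the edge. This is in the spirit of Fuglede's argument [10]. Let

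$$F_\mu(t,y)=\sup_{\delta>0}\frac1\delta\int_{-\delta}^{\delta}|\phi_\mu(t,h(t)+y+z)|\,dz.$$

The Hardy–Littlewood theorem gives $\|F_\mu\|_2\le C$. Put

$$\epsilon_j=2^{-j(r+1)/2},\qquad G_{j,\mu}=\min(1,\epsilon_jF_\mu),\qquad q=K(1+k/d).$$

Since $k\ge d$, we have $q\ge2K$.

The set $E_l=\{\epsilon_jF_\mu>2^{-l}\}$ has measure at most $C4^l\epsilon_j^2$. Also, with $l_j=\lceil\log_2(1/\epsilon_j)\rceil$,

$$G_{j,\mu}\le\epsilon_j+\sum_{l=0}^{l_j}2^{1-l}\chi_{E_l}.$$

Since $2^{-l}4^{lK/q}\le1$, Lemma 2.1 gives

$$\|TG_{j,\mu}\|_{L^q(\Omega)}\le C(1+j)\,\epsilon_j^{2K/q}.$$

Define

$$X_j(P)=2^{j(1-1/q)}\Big(\sum_{\mu\le C_02^{j\kappa}}TG_{j,\mu}(P)^q\Big)^{1/q}.$$

Then

$$\|X_j\|_{L^q(\Omega)}^q\le C(1+j)^q\,2^{j(q-1+\kappa-K(r+1))}=C(1+j)^q\,2^{j(\kappa-\kappa_k(s))}.$$

Thus $\sum_jX_j(P)<\infty$ for almost every $P$.

Next, consider the difference of one-sided averages

$$J_\delta g(t)=\frac1\delta\int_0^\delta\big[g(t,H(t)-z)-g(t,H(t)+z)\big]\,dz.$$

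We use Lebesgue's differentiation theorem, and Fubini's theorem in the constant coefficient of $P$. They show that, for almost every $P$, the following holds for almost every $t$ and all $\mu$:

$$F_\mu(t,P(t))<\infty,\qquad \lim_{\delta\to0}J_\delta\phi_\mu(t)=0.$$

Fix $P$ with this property and with $\sum_jX_j(P)<\infty$. Let $f=\sum_ic_i\phi_{\mu_i}$ satisfy (2.3). For $i\in I_j$, put $w_i=\max(1,|c_i|/\epsilon_j)$. Then

$$\min(1,|c_i|F_{\mu_i})\le w_i\,G_{j,\mu_i},\qquad \sum_{i\in I_j}w_i^2\le C2^j.$$

Since the $\mu_i$ are distinct, Hölder's inequality yields

$$\int\sum_i\min\big(1,|c_i|F_{\mu_i}(t,P(t))\big)\,dt\le C\sum_jX_j(P)<\infty.$$

Therefore $\sum_i|c_i|F_{\mu_i}(t,P(t))<\infty$ for almost every $t$.

Some subsequence of the partial sums converges to $f(t,\cdot)$ in $L^2(dy)$ for almost every $t$. For such $t$, we have $J_\delta f(t)=\sum_ic_iJ_\delta\phi_{\mu_i}(t)$. As $|J_\delta\phi_\mu(t)|\le F_\mu(t,P(t))$, dominated convergence gives $J_\delta f(t)\to0$ for almost every $t$.

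If $f$ had an edge along $H$, this limit would equal $f_1(t,H(t))\ne0$ on a nonempty relatively open set of $t$. This settles the first case.

**The case $k\le2$, $k<d$.** Here we need to use oscillation. Put $q=2Kk/d$, so that $q=2$ for $k=1$ and $q=2(D+2)$ for $k=2$. Let $\mathcal P_k^0$ be the space of polynomials in $\mathcal P_k$ without constant term.

**Lemma 2.2.** *For $k=1,2$, the function $Eg(P)=\int_{[0,1]^D}g(t)\,e(P(t))\,dt$ satisfies*

$$\|Eg\|_{L^q(\mathcal P_k^0)}\le C\|g\|_2.$$

*Proof.* For $k=1$ this is Plancherel's theorem. For $k=2$ see also [20]; we follow the convolution method of [9].

We claim that the image of Lebesgue measure on $(\mathbb R^D)^{D+2}$ under

$$(t_i)\mapsto\Big(\sum_it_i,\ \sum_it_it_i^{T}\Big)$$

has bounded density. After an orthogonal change of variables, the map becomes

$$(z,Z)\mapsto\big(\sqrt{D+2}\,z,\ zz^T+ZZ^T\big),\qquad z\in\mathbb R^D,\quad Z\in\mathbb R^{D\times(D+1)}.$$

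The image of Lebesgue measure under $Z\mapsto ZZ^T$ is locally finite and is carried by the positive definite matrices. Under the transitive action $S\mapsto USU^T$ of $GL_D(\mathbb R)$, it scales by $|\det U|^{D+1}$. So does Lebesgue measure on these matrices. The two measures are therefore proportional, which proves the claim.

Now $(Eg)^{D+2}$ is the Fourier transform of the image of $\prod_ig(t_i)\,dt$. By the claim and the Cauchy–Schwarz inequality on the fibers, this image has $L^2$ norm at most $C\|g\|_2^{D+2}$. Plancherel's theorem finishes the proof. □

Choose a real Schwartz function $w$ with $\hat w$ supported in $1\le|\xi|\le2$ and $\int_{-\infty}^0w=1$. For a dyadic cube $Q\subset[0,1]^D$, set

$$A_\lambda g(P)=\int_Q\int g(t,y)\,\lambda\,w\big(\lambda(y-h(t)-P(t))\big)\,dy\,dt.$$

Clearly $|A_\lambda g(P)|\le C\lambda^{1/2}\|g\|_2$. We also claim that

$$\|A_\lambda g\|_{L^q(\mathcal P_k)}\le C\lambda^{-\tau}\|g\|_2,\qquad\tau=\tfrac12\big(\tfrac dk-1\big)>0. \tag{2.4}$$

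Indeed, let $g_\xi(t)$ be the Fourier transform in $y$ of $\chi_Q(t)\,g(t,y+h(t))$. Write $P=p_0+P^0$ with $P^0\in\mathcal P_k^0$. Then

$$A_\lambda g(P)=\int e(\xi p_0)\,\overline{\hat w(\xi/\lambda)}\;Eg_\xi(\xi P^0)\,d\xi.$$

By Bernstein's inequality, the $L^q(dp_0)$ norm is at most

$$C\lambda^{1/2-1/q}\Big(\int_{\lambda\le|\xi|\le2\lambda}|Eg_\xi(\xi P^0)|^2\,d\xi\Big)^{1/2}.$$

Take the $L^q(dP^0)$ norm, and use Minkowski's inequality and Lemma 2.2. The dilation by $\xi$ contributes a factor $\lambda^{-(K-1)/q}$. Since $1/2-K/q=-\tau$, we get (2.4).

The assumption $\kappa<\kappa_k(s)$ is equivalent to

$$\gamma:=\frac{1-r}2+\frac{\kappa-1}q<r\tau.$$

Choose $0<r'<r$ with $\gamma<r'\tau$, and put $\lambda_J=2^{Jr'}$. Define

$$Y_J(P)=\sum_{j<J}2^{j(\frac{1-r}2-\frac1q)}\Big(\sum_{\mu\le C_02^{j\kappa}}|A_{\lambda_J}\phi_\mu(P)|^q\Big)^{1/q}.$$

By (2.4), $\|Y_J\|_q\le CJ\,2^{J(\max(\gamma,0)-r'\tau)}$. Hence, for almost every $P$, we have $Y_J(P)\to0$ for all dyadic cubes $Q$.

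Fix such a $P$, and let $f$ have a stable expansion satisfying (2.3). Apply Hölder's inequality to the blocks $j<J$, and the error bound in (1.5) to the remainder. We find

$$|A_{\lambda_J}f(P)|\le C\,Y_J(P)+C\,2^{J(r'-r)/2}\to0.$$

If $f$ had an edge along $H$, we could choose $Q$ on which $0<H<1$ and $f_1(t,H(t))$ has a constant nonzero sign. Since $\int w=0$, we would then have $A_\lambda f(P)\to\int_Qf_1(t,H(t))\,dt\ne0$. This contradiction proves the theorem. □

### 2.4. Proof of Theorem 1.5.

Let $\psi_\mu$ denote the rows of $\Psi$, and let $\|\Psi\|$ be its operator norm. We first bound the entropy of the rows.

**Proposition 2.3.** *Every linear algorithm for a real matrix $\Psi$ satisfies*

$$\sum_{\mu,x}\psi_\mu(x)^2\log\frac{|\psi_\mu|}{|\psi_\mu(x)|}\le3\,\|\Psi\|\sum_g\sigma_g,$$

*where zero entries contribute zero.*

*Proof.* Define $\Theta:\mathbb R^n\to\mathbb R^n$ by $\Theta(u)(x)=u(x)\log(|u|/|u(x)|)$, as in [15]. This map commutes with real scalars and vanishes on the coordinate vectors. Moreover,

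$$|\Theta(u+u')-\Theta(u)-\Theta(u')|\le3(|u|+|u'|). \tag{2.5}$$

To see this, let $\omega(u)=u\log|u|$ on any Euclidean space, and put $S=|u|+|u'|$. The expression $\omega(u+u')-\omega(u)-\omega(u')$ is unchanged if we subtract $\log S$ from each logarithm. Each of its three terms then has norm at most $S/e$. Applying this once in $\mathbb R^n$ and once in each coordinate gives (2.5), since $6/e<3$.

For each step, put

$$\Delta_g=\Theta(u_g)-p\,\Theta(u_{g'})-p'\,\Theta(u_{g''}).$$

The vectors $\Theta(u_g)$ are exactly what the algorithm produces from zero inputs when the error $\Delta_g$ is added at step $g$. By linearity, $\Theta(\psi_\mu)=\sum_gv_g(\mu)\Delta_g$. Therefore, by (2.5) and (1.6),

$$\sum_\mu\langle\Theta(\psi_\mu),\psi_\mu\rangle=\sum_g\langle\Delta_g,\Psi^Tv_g\rangle\le3\|\Psi\|\sum_g\sigma_g.\qquad\square$$

*Proof of Theorem 1.5.* Put

$$w=\lceil4^{d+1}A\rceil,\qquad J=\frac{m^D}{4^{d+2}(d+1)\Gamma^2N}.$$

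We may assume $m\ge4dw$ and $J>1$, since otherwise the claimed bound is nonpositive for small $c$.

Write $\Psi=\Psi_0+\Psi_1$, where $\Psi_0$ keeps the entries with $|\psi_\mu(x)|\ge|\psi_\mu|/\sqrt J$. Each row of $\Psi_0$ has at most $J$ nonzero entries and norm at most $\Gamma$. By Proposition 2.3,

$$\tfrac12\,\|\Psi_1\|_{HS}^2\log J\le3\Gamma\sum_g\sigma_g.$$

It remains to prove that the Hilbert–Schmidt norm satisfies $\|\Psi_1\|_{HS}^2\ge cn$.

For $a\in[0,1/(4d)]^D$ and $y_0\in[m/4,m/2]$, consider the digital image

$$U(t,y)=W(y-a\cdot t-y_0),\qquad W(z)=\sum_{l=0}^d(-1)^l\binom dl\chi_{\{z<lw\}}.$$

The profile $W$ vanishes outside $[0,dw)$, and $1\le|W|\le2^d$ on that interval. Hence $|\Psi U|^2\ge|U|^2\ge wm^D$.

On the other hand, $U$ is a combination of $d+1$ digital half-spaces. So there is a set $I$ of at most $(d+1)N$ indices such that

$$|(\Psi U)_{I^c}|\le2^d\sqrt{Am^D}\le\tfrac12\sqrt{wm^D}.$$

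It follows that $|(\Psi U)_I|\ge m^{D/2}/2$. We also have

$$|(\Psi_0U)_I|\le2^d\,\Gamma\sqrt{(d+1)NJ}=m^{D/2}/4.$$

Thus

$$|\Psi_1U|^2\ge m^D/16. \tag{2.6}$$

Now let $a$ and $y_0$ be uniformly distributed. For $g\in\mathbb R^n$, put $\hat g(\zeta,\xi)=\sum g(t,y)\,e(-\zeta\cdot t-\xi y)$. Extending the integral in $y_0$ to $\mathbb R$ and using Plancherel's theorem, we have

$$\mathbb E\,\langle g,U\rangle^2\le\frac4m\int|\hat W(\xi)|^2\ \mathbb E_a|\hat g(-\xi a,\xi)|^2\,d\xi.$$

By periodicity,

$$\mathbb E_a|\hat g(-\xi a,\xi)|^2\le C\,(1+|\xi|^{-D})\int_{[0,1]^D}|\hat g(\zeta,\xi)|^2\,d\zeta.$$

Since $|\hat W(\xi)|=|1-e(w\xi)|^d/(2\pi|\xi|)$, we also have

$$|\hat W(\xi)|^2\,(1+|\xi|^{-D})\le\frac C{1+\xi^2}.$$

Summing over the periods in $\xi$ gives $\mathbb E\langle g,U\rangle^2\le C|g|^2/m$. Apply this to the rows of $\Psi_1$ and compare with (2.6). The result is $\|\Psi_1\|_{HS}^2\ge cm^{D+1}=cn$. □

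### 2.5. Additional Remarks.

- The bound on the coefficients in (1.5) and (1.7) is a real hypothesis. It excludes approximations that produce a thin feature by cancellation among many large terms. We do not know whether the lower bounds hold without it. That question resembles the lower bound problem for linear data structures with unrestricted coefficients [7]. Theorem 1.1 does allow losses $L=N^{o(1)}$ with no change in the exponent.

- For $d\ge4$, $3<s<d$ and $\alpha>s$, we have proved only that $\kappa_2(s)\le\kappa^*(\alpha,s)\le\kappa(s)$. The argument of Section 2.3 would close this gap if Lemma 2.2 were known for $3\le k<d$, with $q=2Kk/d$.

- When $s>2$, Corollary 1.4 excludes a transform that computes all the inner products with the searched atoms in nearly linear time. It does not exclude nonlinear algorithms that locate the edge first and visit only a small part of the dictionary.

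- For fixed $A$, $\Gamma$ and $R$, and $N\le m^{(1-\eta)D}$ with $\eta>0$ fixed, the lower bound of Theorem 1.5 has the order $n\log n$ of the implementations in [2, 8]. We have not proved a matching upper bound for every $N$.

- Applied to the normalized Walsh–Hadamard matrix, Proposition 2.3 gives $\sum_g\sigma_g\ge\frac16\,n\log n$. In contrast with [1, Sec. 5], no assumption is made on the final contents of the auxiliary storage.

## Appendix A. Construction of the dictionary.

We prove Theorem 1.2. The quantization of the Taylor coefficients follows [4]. Let $k<\alpha\le k+1$, $r=\alpha/D$, $\kappa=\kappa(\alpha)$ and $\delta_j=2^{-j\alpha}$. Constants depend only on $d$, $\alpha$ and $A$.

For a dyadic cube $Q\subset[0,1]^D$ of side $2^{-j}$ and corner $t_Q$, let $\mathcal P_Q$ be the set of polynomials

$$\delta_j\sum_{|\beta|\le k}\ell_\beta\,\big(2^j(t-t_Q)\big)^\beta,\qquad\ell_\beta\in\mathbb Z,\quad|\ell_\beta|\le A\,2^{j(\alpha-|\beta|)}.$$

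This set has at most $C2^{jD(\kappa-1)}$ elements, and they are uniformly Lipschitz on $Q$.

Let $f$ be given by (1.4). Rounding the Taylor polynomials of $h$ gives a function $h_j$ which agrees on each $Q$ with an element of $\mathcal P_Q$ and satisfies $|h-h_j|\le C\delta_j$. Put $\chi_j=\chi_{\{y<h_j(t)\}}$.

Let $f_{0,j}$ and $f_{1,j}$ be the piecewise Taylor polynomials of degree $k$ of $f_0$ and $f_1$, on the dyadic cubes $R\subset[0,1]^d$ of side $2^{-j}$. Their errors are $O(\delta_j)$. With all terms of index $-1$ equal to zero, we have $f=\sum_{j\ge0}(U_j+W_j)$ in $L^2$, where

$$U_j=(f_{0,j}-f_{0,j-1})+(f_{1,j}-f_{1,j-1})\,\chi_j,\qquad W_j=f_{1,j-1}\,(\chi_j-\chi_{j-1}).$$

For $R$ with corner $x_R$ and $|\gamma|\le k$, let $\pi_{R,\gamma}=(2^j(x-x_R))^\gamma\chi_R$. Below, $Q$ is the projection of $R$ to $[0,1]^D$.

(i) The function $U_j$ is a sum of $O(2^{jd})$ terms of norm $O(\delta_j2^{-jd/2})$. Each is a multiple of one of the functions

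$$\pi_{R,\gamma},\qquad\pi_{R,\gamma}\,\chi_{\{y<P\}}\quad(P\in\mathcal P_Q).$$

There are $O(2^{jd\kappa})$ such functions. We divide each by $2^{-jd/2}$, which bounds its norm, and assign it to stage $l=jd$. Since $d\le2D$, the coefficients are $O(2^{-l(r+1)/2})$.

(ii) For $j\ge1$, the function $W_j$ is a combination, with bounded coefficients, of $O(2^{jD})$ of the nonzero functions

$$\pi_{R,\gamma}\,\big(\chi_{\{y<P\}}-\chi_{\{y<P'\}}\big).$$

Here $P\in\mathcal P_Q$, $P'\in\mathcal P_{Q'}$ for the parent $Q'$ of $Q$, and $|P-P'|\le C\delta_j$ on $Q$.

Given $Q$ and $P$, there are $O(1)$ choices of $P'$, by the equivalence of norms on $\mathcal P_k$. There are also $O(1)$ choices of $R$, by the Lipschitz bound and the inequality $\delta_j\le2^{-j}$. So there are $O(2^{jD\kappa})$ such functions. We divide each by the common bound $C(\delta_j2^{-jD})^{1/2}$ for its norm and assign it to stage $l=jD$. The coefficients are again $O(2^{-l(r+1)/2})$.

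The dictionary lists the atoms stage by stage. At stage $l$ there are $O(2^{l\kappa})$ atoms, and $f$ uses $O(2^l)$ of them. By adding zero atoms, we may assume that it uses exactly $C_12^l$, for a fixed integer $C_1$. Ordering the terms by stage gives distinct indices with

$$\mu_i\le Ci^\kappa,\qquad|c_i|\le Ci^{-(r+1)/2}.$$

The terms used at one stage have boundedly overlapping supports, so the sum of any subset of them has norm $O(2^{-lr/2})$. Summing over the remaining stages, the error after $N$ terms has norm $O(N^{-r/2})$. This proves (1.5) with $s=\alpha$. □
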